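# Causal Structure Determines the Cryptographic Cost of Separating Multimodal from Unimodal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Karchmer (ICML '24) showed that when data is generated along a chain $x\to y\to z$, a strong average-case computational advantage from training with the extra modality $x$ implies key agreement. He took this as evidence that such advantages are rare. We determine the hardness needed for every causal arrangement of the modalities.

To each causal graph $G$ we assign a *depth* $r(G)\in\{1,2,\dots,\infty\}$. Suppose there is one training-only modality and no latent variable. At depth 1, no computational advantage is possible. At finite depth $r\ge2$, an advantage is possible if and only if $r$-message key agreement exists. At infinite depth, it is possible if and only if one-way functions exist. Every depth occurs. For arbitrary graphs the same holds, except that our constructions at finite depth above 2 use public-key encryption.

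An advantage here means any inverse-polynomial gain in cross-entropy, with labels of any length, and the resulting protocols have standard security. We also show that statistical advantages are possible exactly at infinite depth.

## 1 Introduction

A model is often trained on more modalities than it will see when deployed. The extra modality may help by carrying information. It may also help by making information that was already present cheaper to extract.

Lu (2023, 2024) began a formal study of both effects, and Karchmer (2024) moved the computational question to the average case. In his model, a training-only modality $x$ generates the test-time modality $y$, and an independent mechanism generates the label $z$ from $y$. He built a separation from low-noise LPN. He also proved, for binary labels, that any separation in which unimodal learners cannot beat random guessing yields key agreement (KA). He concluded heuristically that the advantages seen in practice are statistical.

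This argument covers one causal arrangement and only the total failure of unimodal learning. In practice, labels may cause the inputs, modalities may share causes, and the gain is usually a small reduction in cross-entropy. So we ask:

> *Given how the modalities are generated, exactly how much hardness is needed for an extra modality to help an efficient learner at all?*

We describe the generating process by a directed acyclic graph $G$ with an independently drawn mechanism at each vertex. A *separation* is a task on $G$ in which some efficient multimodal learner beats every efficient unimodal learner by an inverse polynomial in next-bit cross-entropy. The answer depends on one combinatorial quantity, the depth $r(G)$ of Definition 2.2.

**Theorem 1.1 (Informal).** *Let $G$ have one training-only modality, any number of test-time modalities, and no latent variables.*

- *If $r(G)=1$, there is no separation on $G$.*
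- *If $2\le r(G)<\infty$, there is one if and only if $r(G)$-message KA exists.*
- *If $r(G)=\infty$, there is one if and only if one-way functions (OWFs) exist.*

Two-message KA is equivalent to public-key encryption (PKE).

**Theorem 1.2 (Informal).** *The same statements hold with latent variables and many training-only modalities, with one exception. For $3\le r(G)<\infty$, we prove that $r(G)$-message KA is necessary and that PKE is sufficient.*

| Graph | Role of $x$ | Depth | A separation exists |
|---|---|---|---|
| $x\leftarrow z\to y$ | second view of the label | 1 | never |
| $x\leftarrow y\to z$ | annotation of the input | 1 | never |
| $x\to y\to z$ | Karchmer's model | 2 | iff PKE exists |
| $x\leftarrow u\to y\to z$ | second view of a latent $u$ | 2 | iff PKE exists |
| ladder of length $r\ge 2$ | one side of a dialogue | $r$ | iff $r$-message KA exists |
| $y\to x\to z$ | intermediate step | $\infty$ | iff OWFs exist |
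| $y\leftarrow x\to z$ | common cause | $\infty$ | iff OWFs exist |
| $x\to y\leftarrow z$ | nuisance factor | $\infty$ | iff OWFs exist |

The ladder is a path $y_1\to\dots\to y_r$ in which $z$ points to $y_r,y_{r-2},\dots$ and $x$ points to $y_{r-1},y_{r-3},\dots$. The primitives in the table are separated by oracles (Impagliazzo and Rudich, 1989; Rudich, 1991). Thus the whole round hierarchy of KA appears inside multimodal learning.

Depth also governs statistical advantages.

**Theorem 1.3 (Informal).** *The extra modalities can help a computationally unbounded learner on $G$, at equal sample size, if and only if $r(G)=\infty$.*

**Interpreting the theorems.** At finite depth, Karchmer's argument holds in a much stronger form: even a slight gain requires key agreement. But these are exactly the graphs on which no statistical gain is possible, and they include his chain. At infinite depth, a near-maximal computational gain needs only OWFs. Those already follow from average-case hardness of learning (Impagliazzo and Levin, 1990), so their necessity is no evidence of pathology. Hence the cryptographic argument against computational advantages applies only where a statistical explanation is unavailable.

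**On the scope of the results.** Our necessity results hold for labels of any length, including one bit. Our constructions use long labels, as Karchmer's does. Hardness is always against polynomial-size circuits. The results cover Karchmer's notion of separation (Section 2.4), but we do not treat arbitrary small gaps in 0–1 loss.

### 1.1 Our Constructions: the Main Ideas

**From separations to KA.** We cut the graph in two. Alice runs the mechanisms on the side of the extra modalities, and Bob runs those on the side of the label. They generate a training set and a test example together, exchanging only values that a unimodal learner would see. The depth is the number of messages they need. Alice then forecasts Bob's test label slightly better than any efficient eavesdropper.

This gain must be amplified without further messages. The eavesdropper may know a great deal, the gain is tiny, and there need not be a best efficient eavesdropper. We apply the polar transform to many copies of a label bit and analyze it twice. On Alice's side, polarization makes a certain fraction of the transformed bits almost perfectly predictable. On the eavesdropper's side, we pass to an indistinguishable distribution with high true entropy, which the transform conserves. The bits that Alice cannot predict are too few to hold all of this entropy, so some of it lies in bits that she can predict.

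**From cryptography to separations.** Each example contains a fresh run of a protocol that sends a seed from the label's mechanism to the holder of a pseudorandom function key. The extra modality reveals that key, and most of the label is a pseudorandom expansion of the seed. A min–max argument shows that if the graph has no shallow cut, then it contains the paths needed to carry the protocol.

### 1.2 Related Work

The closest work is Karchmer (2024), which builds on ideas of Pietrzak and Sjödin (2008). We take from it the idea that Alice plays the multimodal learner while Bob supplies the labels. Hiding a secret in the labels appears there and in Bokov et al. (2026).

Training-only modalities are the privileged information of Vapnik and Vashist (2009). Following Schölkopf et al. (2012), Lopez-Paz et al. (2016) proposed that causal direction affects whether such information helps. They did not consider computational hardness.

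Haitner et al. (2020) derive KA from general computational correlations. Their theorem needs a constant correlation and gives security for infinitely many input lengths. Berman et al. (2018) obtain PKE from a pseudoentropy gap when the secret is short relative to the gap, and Holenstein and Renner (2005) amplify weak bit agreement with one-way communication. Our Theorem 4.3 follows the outline of these last two works. It handles any inverse-polynomial cross-entropy gap and preserves the number of messages.

Its two main ingredients are known. One is the characterization of pseudoentropy by Vadhan and Zheng (2012). The other is polarization (Arıkan, 2009) at polynomial speed (Hassani et al., 2014; Guruswami and Xia, 2015). Polar codes have been used for information-theoretic KA, for example by Sutter et al. (2013). We prove the versions we need in the appendix.

## 2 Technical Overview

Logarithms are base 2, and PPT means probabilistic polynomial time. An *$r$-message KA protocol* has two PPT parties who send $r$ alternating messages, with Bob sending the last. Their $n$-bit outputs agree except with negligible probability. Given the transcript, these outputs are indistinguishable from uniform to polynomial-size circuits.

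### 2.1 Multimodal Learning on a Causal Graph

A *causal graph* is a fixed finite directed acyclic graph $G$. Its vertices are partitioned into test-time modalities $Y$, a label $z$, training-only modalities $X$, and latent variables $L$. Vertices of $X\cup L$ are *hidden*. We call $G$ *simple* if $|X|=1$ and $L=\emptyset$.

A *task* on $G$ assigns two PPT algorithms to each vertex $v$, both given $1^n$. The *prior* samples a parameter $\theta_v$. The *mechanism* samples a value for $v$ from $\theta_v$ and the values of the parents of $v$. The parameters $\Theta=(\theta_v)_v$ are drawn once, independently. Each example is then generated by running the mechanisms in topological order with fresh coins. The label has a fixed length $\ell=\ell(n)$.

A *multimodal* example lists the values on $X\cup Y\cup\{z\}$. A *unimodal* example lists those on $Y\cup\{z\}$. We keep this name even when $|Y|>1$.

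### 2.2 Average-case Computational Separations

A *forecast* is a distribution $P$ on $\{0,1\}$ whose probabilities are nonzero binary fractions. Its *loss* on a bit $b$ is $\log(1/P(b))$.

Let $(\mathbf y,Z)$ be the input and label of a fresh test example. A learner receives a training set, the input $\mathbf y$, and a prefix $Z_{<j}$, and returns a forecast $P_j$. Its *risk* is

$$\mathrm{Risk}=\mathbb E\sum_{j=1}^{\ell}\log\frac1{P_j(Z_j)},$$

where the expectation is over the parameters, the data, and the learner's coins. Uniform forecasts have risk $\ell$. A circuit's coins can always be fixed without increasing its risk.

**Definition 2.1.** A task is a *separation* if there are a PPT multimodal learner $A$ and a polynomial $p$ such that every polynomial-size unimodal learner $U$ satisfies

$$\mathrm{Risk}(U)\ge\mathrm{Risk}(A)+1/p(n)$$

for all large $n$. Here $U$ may use any polynomial number of examples. The separation is *strong* if $\mathrm{Risk}(A)\le\ell/n$ and every such $U$ has $\mathrm{Risk}(U)\ge(1-1/n)\ell$ for all large $n$.

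### 2.3 The Depth of a Graph

Directed paths may have length zero. Let $W$ be the set of vertices with a directed path to $Y\cup\{z\}$. An edge is *public* if its tail is in $Y$, and *private* otherwise. A hidden vertex is *exposed* if it has a directed path to $X$ consisting only of hidden vertices.

**Definition 2.2.** A *cut* is a set $B\subseteq W$ such that $z\in B$, no vertex of $B$ is exposed, and no private edge joins $B$ and $W\setminus B$ in either direction.

A directed path ending in $B$ splits into maximal *runs*, each lying inside $B$ or outside $B$. The *depth* of $B$ is the largest number of runs on such a path. The depth $r(G)$ is the least depth of a cut, or $\infty$ if there is no cut.

For a simple graph, $r(G)=\infty$ exactly when $x$ lies in the Markov blanket of $z$ within $G[W]$. That is, $x$ is a parent of $z$, is a child of $z$, or shares a child with $z$ in that subgraph.

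We can now state Theorems 1.1 and 1.2 formally.

**Theorem 2.3 (Classification).** *Let $G$ be a causal graph and $r=r(G)$.*

1. *If $r=1$, no task on $G$ is a separation.*
2. *If $2\le r<\infty$, any separation on $G$ implies $r$-message KA. Conversely, $G$ has a strong separation if PKE exists, or if $G$ is simple and $r$-message KA exists.*
3. *If $r=\infty$, any separation on $G$ implies OWFs, and OWFs imply a strong separation on $G$.*

*Proof.* Theorem 3.1 gives the constructions. Theorem 4.1 gives item 1 and the necessity in item 2. Theorem C.1 gives the necessity in item 3. ∎

Theorem 1.3 is stated formally and proved in Appendix D.

### 2.4 Relationship to Karchmer's Separations

For binary labels, Karchmer requires a multimodal learner that finds, with probability $1/p$, a classifier of error at most $1/2-1/p$. No unimodal learner may do so for any polynomial $p$. When this hardness is against circuits, the task satisfies Definition 2.1, as we now check.

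The multimodal learner estimates its classifier's error to within $1/(4p)$ on held-out data. If the estimate is at most $1/2-3/(4p)$, it gives the predicted label probability $1/2+\alpha$, for a binary fraction $\alpha\in[1/(8p),1/(4p)]$. Otherwise it forecasts $1/2$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, its risk is $1-\Omega(p^{-3})$.

Now suppose a unimodal learner had risk at most $1-1/q$ for a polynomial $q$. From $\ln(2P)\le2P-1$ we get $\mathbb E[P(Z)]\ge1/2+\Omega(1/q)$. Thresholding its forecasts at a uniformly random value would then give a weak learner, by Markov's inequality.

## 3 Average-Case Separations

**Theorem 3.1 (Separation).** *A graph $G$ has a strong separation, with a multimodal learner that uses one example, in each of these cases:*

- *(a) $r(G)=\infty$ and OWFs exist;*
- *(b) $r(G)\ge2$ and PKE exists;*
- *(c) $G$ is simple, $3\le r(G)<\infty$, and $r(G)$-message KA exists.*

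*Proof.* Combine Theorems 3.4 and 3.5 below. ∎

KA implies OWFs (Impagliazzo and Luby, 1989). So in each case we have pseudorandom generators of any polynomial stretch, all written $\mathrm{PRG}$, and a pseudorandom function $f_K:\{0,1\}^n\to\{0,1\}^n$ (Håstad et al., 1999; Goldreich et al., 1986).

### 3.1 Construction of the Separations

We first find the structures that will carry a protocol. A *chain* is a sequence of distinct vertices $z=v_0,\dots,v_k$ of $W$ with $v_k$ exposed. Each pair $v_i,v_{i+1}$ must be joined either by a private edge in either direction, or by a public edge $v_{i+1}\to v_i$.

**Lemma 3.2.** *If $r(G)\ge2$, there is a chain. If $r(G)=\infty$, there is a chain with only private edges.*

*Proof.* Let $B$ be the set of vertices of $W$ reachable from $z$ by the permitted steps. If $B$ contains an exposed vertex, a shortest route to it is a chain. Otherwise $B$ is a cut. If public steps are permitted, $B$ also contains all parents of its members, so it has depth 1. Both conclusions contradict the respective hypothesis. ∎

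**Lemma 3.3.** *Let $G$ be simple with $X=\{x\}$ and $3\le r=r(G)<\infty$. Then there are $w_1,\dots,w_r\in Y$, each a proper ancestor of the next, such that $w_r,w_{r-2},\dots$ are children of $z$ and the others are children of $x$.*

*Proof.* We have $x\in W$, since otherwise $W$ is a cut of depth 1. Let $C_x$ be the set of children of $x$, and let $C_z$ consist of $z$ and its children. A cut exists, contains $C_z$, and avoids $C_x\cup\{x\}$. Hence these two sets are disjoint, and both $C_x$ and $C_z\setminus\{z\}$ lie in $Y$.

Call a sequence *alternating* if each term is a proper ancestor of the next, the terms alternate between $C_x$ and $C_z$, and the last is in $C_z$. Let $g(v)$ be the greatest length of an alternating sequence starting at $v$ or at a descendant of $v$, or 0 if there is none. Then $g$ does not increase along edges.

For $v\in C_z$, the value $g(v)$ is odd, because $v$ can be prepended to any such sequence of even length. Likewise $g$ is even on $C_x$, and so $g(x)=\max_{v\in C_x}g(v)$ is even. Every private edge has tail $x$ or $z$. Therefore $B=\{v:g(v)\text{ is odd}\}$ is a cut.

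Along a path ending in $B$, each change of side strictly decreases $g$, and the final value is at least 1. So $r\le\max_v g(v)$. Taking a suffix, we obtain an alternating sequence of length exactly $r$.

Suppose $z$ occurs in it. By acyclicity, $z$ is its first term in $C_z$. Since $r\ge3$, a term of $C_x$ follows $z$. Replace $z$ by its child on a path to that term. This child lies in $C_z$, so the sequence remains alternating. ∎

**Common format.** The value of each vertex in $W$ has a *public part*. It consists of the public parts of the vertex's parents, followed by any strings that the vertex *posts*. Vertices in $Y$ have nothing else, while other vertices may also have a *private part*. All fields have fixed polynomial lengths.

In each example, $z$ draws a uniform seed $s_0\in\{0,1\}^n$ and takes the value

$$Z=(\text{public part},\ \mathrm{PRG}(s_0),\ \text{private part}).$$

We call the middle field the *payload*. Pad the other two fields to a total length $\ell_0\ge n$, and give the payload length $n\ell_0$. Thus $\ell=(n+1)\ell_0$. Every posted string appears either in $\mathbf y$ or in $Z$ before the payload.

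One exposed vertex $e\in W$ has a key $K$ as its parameter. The key is copied through private parts along a hidden path from $e$ to $X$. In each example, $e$ posts a uniform nonce $\nu\in\{0,1\}^n$. All unspecified values and parameters are empty.

**Cases (a) and (b).** Take a chain from Lemma 3.2, with only private edges in case (a), and let $e=v_k$. In each example, $v_k$ has the secret $s_k=f_K(\nu)$, and each $v_i$ with $0<i<k$ draws a uniform $s_i\in\{0,1\}^n$. Link $i$ encrypts $s_i$ under $s_{i+1}$:

- On a private edge, the tail puts its secret in its private part, and the head posts $s_i\oplus s_{i+1}$.
- On a public edge, $v_{i+1}$ posts a public key generated with coins $\mathrm{PRG}(s_{i+1})$. Then $v_i$ posts an encryption of $s_i$ under that key.

**Case (c).** Take $w_1,\dots,w_r$ from Lemma 3.3, and let $e=x$. The private part of $x$ also contains $s_1=f_K(\nu)$. That of $z$ contains $s_0$ and a fresh uniform seed $u$.

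Vertex $w_i$ posts the $i$th message of the KA protocol, where Alice's coins are $\mathrm{PRG}(s_1)$ and Bob's are $\mathrm{PRG}(u)$. It gets the relevant seed from its parent $x$ or $z$, and the earlier messages from its parents' public parts. Finally, $w_r$ also posts the XOR of $s_0$ with Bob's key.

### 3.2 An Efficient Multimodal Learner

**Theorem 3.4.** *In each construction, a PPT multimodal learner with one example has risk at most $\ell/n$ for large $n$.*

*Proof.* The learner reads $K$ from its example and forecasts $1/2$ outside the payload. When it reaches the payload, it has seen every posted string of the test example. It computes $f_K(\nu)$ and recovers $s_0$, either by decrypting along the chain or by computing Alice's key. It then gives each bit of $\mathrm{PRG}(s_0)$ probability $1-2^{-n}$.

With true coins, recovery fails with negligible probability. The same holds with pseudorandom coins, since failure is efficiently testable. A failure costs at most $n\ell$. The risk is therefore at most $\ell_0+o(1)$, while $\ell/n\ge\ell_0+1$. ∎

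### 3.3 Hardness for Unimodal Learning

**Theorem 3.5.** *In each construction, every polynomial-size unimodal learner has risk at least $(1-1/n)\ell$ for large $n$.*

*Proof.* We show that the test payload is pseudorandom given the training set and the posted strings of the test example. These determine everything the learner sees before the payload.

Unimodal examples depend on $K$ only through values of $f_K$. Replace $f_K$ by a random function. The test nonce is new except with negligible probability, so we may replace its image by an independent uniform string. The training set is now independent of the test example.

In cases (a) and (b), replace the plaintext of link $i$ in the test example by $0^n$, for $i=k-1,\dots,0$ in turn. At step $i$, the secret $s_{i+1}$ is uniform and affects the posted strings only as the key of link $i$. On a private edge, the replacement leaves the distribution unchanged. On a public edge, it is undetectable by the security of the generator and of the encryption scheme.

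In case (c), replace $\mathrm{PRG}(s_1)$ and $\mathrm{PRG}(u)$ by true coins. Then replace Bob's key by a uniform string, using the security of KA.

In all cases, $s_0$ is now independent of the posted strings, so we may replace the payload by a uniform string. Any learner has expected loss at least $n\ell_0$ on a uniform payload. A circuit's loss is polynomially bounded and efficiently computable to exponential precision, so these replacements changed its expectation negligibly. Hence the risk is at least $n\ell_0-o(1)$, while $(1-1/n)\ell\le n\ell_0-1$. ∎

## 4 KA from Computational Separations

**Theorem 4.1.** *If $r(G)=1$, no task on $G$ is a separation. If $2\le r(G)<\infty$, any separation on $G$ implies $r(G)$-message KA.*

We derive this from the next two statements.

**Lemma 4.2.** *Let $r=r(G)<\infty$, and fix a task and a sample size $m$. There is an $r$-message protocol, with Bob last and running time $\mathrm{poly}(n,m)$, that generates $m$ training examples and a test example of the task so that:*

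- *Alice obtains the multimodal training set and $\mathbf y$;*
- *Bob obtains $Z$;*
- *the transcript is a fixed sublist of the unimodal training set and $\mathbf y$.*

**Theorem 4.3.** *Let $\Pi$ be an $r$-message PPT protocol, with Bob last and transcript $T$. Suppose Bob outputs a bit $b$, and Alice outputs a forecast $P$ with expected loss $a=a(n)$ on $b$. Suppose also that, for some $\varepsilon=1/\mathrm{poly}(n)$, every polynomial-size circuit family that forecasts $b$ from $T$ has expected loss at least $a+\varepsilon$ for all large $n$. Then $r$-message KA exists.*

*Proof of Theorem 4.1.* Let $A$ be a PPT multimodal learner, and run the protocol of Lemma 4.2 with its sample size.

If $r=1$, only Bob speaks. A unimodal learner can extract his message from its own data, play Alice with fresh coins, and run $A$ on the training set and test input that she obtains. This learner has exactly the risk of $A$, so the task is not a separation.

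Now let $r\ge2$, and let $A$ witness a separation with gap $1/p$. Let $\ell'\in[\ell,2\ell)$ be a power of two. Bob draws a uniform $J\in[\ell']$ and appends it to his last message.

- If $J\le\ell$, he also appends $Z_{<J}$ and outputs $b=Z_J$. Alice outputs the forecast of $A$.
- If $J>\ell$, he outputs a fresh uniform bit. Alice outputs the uniform forecast, which is optimal.

Any circuit that forecasts $b$ from this transcript defines a unimodal learner. Its expected loss therefore exceeds Alice's by at least $1/(2p\ell)$ for large $n$. Theorem 4.3 applies. ∎

### 4.1 From Cuts to Protocols

*Proof of Lemma 4.2.* Let $B$ be a cut of depth $r$. Bob owns $B$, and Alice owns the other vertices. Each samples the parameters of the vertices they own.

For a vertex $v$ with a directed path to $B$, let $d(v)\in[r]$ be the largest number of runs on a path from $v$ ending in $B$. Then $d$ is odd on $B$ and even off $B$. It does not increase along edges, so it strictly decreases along edges that cross the cut.

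The protocol has phases $i=r,\dots,1$. In phase $i$, the owner of the vertices with $d(v)=i$ evaluates them, in topological order, in all $m+1$ examples. That party sends the values of those that lie in $Y$. In phase $d(z)$, Bob also sends the $m$ training labels.

Every parent value is available when needed. A parent with the same owner has already been evaluated. A parent with the other owner is the tail of a crossing edge within $W$. That edge is public, so the value was sent in an earlier phase.

After phase 1, Alice privately evaluates the rest of $W$. Again, any parent that Bob owns lies in $Y$ and has been sent. She then evaluates the exposed vertices outside $W$, in the training examples only. Their hidden parents are exposed and hence hers. Their other parents lie in $Y\cup\{z\}$, whose training values she knows. Since every vertex of $X$ is exposed, she has the required data. ∎

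### 4.2 A Bit Agreement Protocol

It remains to prove Theorem 4.3. We need three tools.

A *source* $S=(b;\omega)$ is a bit together with finitely valued side information. Write $H(S)=H(b\mid\omega)$, and let $\mathrm{err}(S)$ be the least probability of error in guessing $b$ from $\omega$.

For $\sigma\in\{-,+\}^k$, define maps $\mathrm{key}_\sigma$ and $\mathrm{pub}_\sigma$ on strings of $2^k$ bits. For $k=0$, the key is the input bit and $\mathrm{pub}$ is empty. To extend $\sigma$ by one sign, split the input into halves. Let $c_1,c_2$ be their $\sigma$-keys, and concatenate their $\mathrm{pub}_\sigma$ strings.

- For the sign $-$, the new key is $c_1\oplus c_2$.
- For the sign $+$, the new key is $c_2$, and $c_1\oplus c_2$ is appended to $\mathrm{pub}$.

Given $2^k$ independent copies $(\vec b;\vec\omega)$ of $S$, put $S^\sigma=(\mathrm{key}_\sigma(\vec b);\ \vec\omega,\mathrm{pub}_\sigma(\vec b))$.

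**Lemma 4.4 (Polarization).** *There is an absolute constant $\lambda<1$ such that, for every source $S$, every $k$ and $\delta>0$, and uniform $\sigma\in\{-,+\}^k$,*

$$\mathbb E_\sigma H(S^\sigma)=H(S),\qquad \Pr_\sigma[\mathrm{err}(S^\sigma)>\delta]\le H(S)+\lambda^k/\delta.$$

**Lemma 4.5 (Pseudoentropy; Vadhan and Zheng, 2012).** *There is an absolute constant $C$ for which the following holds. Let $T$ be a string of length less than $s$, where $s\ge2$, let $b$ be a bit, and let $\tau,\eta\in(0,1)$. Suppose every circuit of size $(s/(\tau\eta))^C$ that forecasts $b$ from $T$ has expected loss at least $\alpha$. Then there is a bit $b'$, jointly distributed with $T$, such that $H(b'\mid T)\ge\alpha-\eta$ and no circuit of size $s$ distinguishes $(T,b)$ from $(T,b')$ with advantage above $\tau$.*

These are proved in Appendices A and B.

**Lemma 4.6 (Yao's XOR lemma; see Goldreich et al., 2011).** *Let $\gamma=1/\mathrm{poly}(n)$, and let $t\ge n/\gamma$ be polynomially bounded. Suppose every polynomial-size circuit family guesses a bit $c$ from a jointly distributed string $V$ with error at least $\gamma$ for all large $n$. Then, for $t$ independent copies, no such family guesses $c_1\oplus\dots\oplus c_t$ from $V_1,\dots,V_t$ with non-negligible advantage.*

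**Parameters.** Set

$$\eta=\varepsilon/6,\qquad\gamma=\varepsilon^2/32,\qquad t=\lceil n/\gamma\rceil,\qquad\delta=1/(50t).$$

Let $k$ be least with $\lambda^k\le\delta\eta$, and let $N=2^k$. Since $\lambda$ is an absolute constant, $N=\mathrm{poly}(n)$.

Alice rounds her forecast to $\omega=\lfloor R\cdot P(1)\rfloor$, where $R=\lceil2/\eta\rceil$. The distribution that gives the bit 1 probability $(\omega+1)/(R+1)$ assigns each bit at least $R/(R+1)$ times its probability under $P$. So the source $S=(b;\omega)$ satisfies

$$H(S)\le a+\log(1+1/R)\le a+\eta.\tag{1}$$

**Protocol 1.**

1. Bob privately simulates $\Pi$ many times and forms the empirical distribution $\hat S$ of $(b;\omega)$. Let $\mathrm{Dec}_\sigma$ be the optimal guessing rule for $\hat S^\sigma$, with ties broken toward 0.
2. By further simulation, he estimates the error of each $\mathrm{Dec}_\sigma$ on $S^\sigma$. Let $\Gamma$ be the set of $\sigma$ whose estimate is at most $4\delta$.
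3. The parties run $tN$ independent copies of $\Pi$ in parallel, in $t$ blocks of $N$.
4. For each block $i$, with bits $\vec b_i$, Bob draws a uniform $\sigma_i$. He sets $c_i=\mathrm{key}_{\sigma_i}(\vec b_i)$ if $\sigma_i\in\Gamma$, and $c_i=0$ otherwise.
5. He appends $\hat S$, $\Gamma$, and every pair $(\sigma_i,\mathrm{pub}_{\sigma_i}(\vec b_i))$ to his last message.
6. Alice computes a guess $c_i'$ with $\mathrm{Dec}_{\sigma_i}$ if $\sigma_i\in\Gamma$, and sets $c_i'=0$ otherwise.
7. Bob outputs $\bigoplus_i c_i$, and Alice outputs $\bigoplus_i c_i'$.

The protocol has $r$ messages. To evaluate $\mathrm{Dec}_\sigma$, follow the recursive definition and compute the joint probability of each key value with the observed data. This takes $O(N)$ operations on rationals of polynomial length.

Call the outcome of steps 1 and 2 a *good setup* if $\hat S$ is within statistical distance $\delta/N$ of $S$ and all $N$ estimates are accurate to within $\delta$. The source $S$ takes at most $2R$ values. By Hoeffding's inequality, polynomially many simulations give a good setup with probability at least $1-2^{-n}$.

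**Theorem 4.7 (Correctness).** *Given a good setup, the outputs agree with probability at least $9/10$, and*

$$\Pr_\sigma[\sigma\notin\Gamma]\le a+2\eta.\tag{2}$$

*Proof.* For $\sigma\in\Gamma$, the decoder errs with probability at most $5\delta$. So some block is decoded wrongly with probability at most $5\delta t=1/10$.

The sources $S^\sigma$ and $\hat S^\sigma$ are within distance $\delta$. Hence $\mathrm{Dec}_\sigma$ has error at most $\mathrm{err}(S^\sigma)+2\delta$ on $S^\sigma$. It follows that $\Gamma$ contains every $\sigma$ with $\mathrm{err}(S^\sigma)\le\delta$. Now (2) follows from Lemma 4.4 and (1). ∎

**Theorem 4.8 (Security).** *No polynomial-size circuit family guesses Bob's output from the transcript of Protocol 1 with non-negligible advantage.*

*Proof.* Fix any good setup for each $n$. The blocks are then independent and identically distributed. Let $E$ be a polynomial-size family that guesses the bit $c$ of one block from its public data $(\sigma,\vec T,\mathrm{pub}_\sigma(\vec b))$. We claim that $E$ errs with probability at least $\gamma$ for large $n$.

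Whether $E$ errs is computed from $\sigma$ and the pairs $(T_j,b_j)_{j\le N}$ by a circuit of some polynomial size $s$. Apply Lemma 4.5 with this $s$, with $\tau=\gamma/N$, and with $\alpha=a+\varepsilon$. For large $n$, it gives a source $S'=(b';T)$ with $H(S')\ge a+\varepsilon-\eta$.

Consider an ideal block that uses $N$ independent copies of $(T,b')$ and the same set $\Gamma$. Apply entropy conservation from Lemma 4.4 to $S'$. Each $H((S')^\sigma)$ is at most 1, so (2) gives

$$\begin{aligned}
H\big(c\mid\sigma,\vec T,\mathrm{pub}_\sigma(\vec b')\big)
&=\mathbb E_\sigma\big[\mathbf 1[\sigma\in\Gamma]\,H((S')^\sigma)\big]\\
&\ge H(S')-\Pr_\sigma[\sigma\notin\Gamma]\\
&\ge\varepsilon-3\eta=\varepsilon/2.
\end{aligned}$$

Let $\xi$ be the error of $E$ on the ideal block, and let $h$ be the binary entropy function. Fano's inequality gives $\varepsilon/2\le h(\xi)\le2\sqrt\xi$. Thus $\xi\ge\varepsilon^2/16=2\gamma$.

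Replace the ideal pairs by real pairs, one at a time. Each replacement changes the error by at most $\tau$. Otherwise, fixing $\sigma$ and the other pairs would give a distinguisher of size $s$. So the real error is at least $2\gamma-N\tau=\gamma$, as claimed.

By Lemma 4.6, $\bigoplus_i c_i$ is unpredictable for every sequence of good setups. Given an adversary against Protocol 1, apply this to the good setups on which it does best. Bad setups add at most $2^{-n}$ to its success probability. ∎

*Proof of Theorem 4.3.* Bob draws a uniform $n$-bit key. For each key bit, the parties run $n$ independent copies of Protocol 1, all in parallel. Bob appends to his last message the XOR of that key bit with each of the $n$ outputs. Alice removes the masks using her own outputs and takes the majority.

By Theorem 4.7 and Hoeffding's inequality, she recovers the key except with probability $2^{-\Omega(n)}$. By Theorem 4.8 and a hybrid argument, the masks are jointly pseudorandom given the transcripts of these copies. Hence the key is pseudorandom given the full transcript. ∎

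## 5 Conclusion

The hardness behind a computational advantage of multimodal learning depends on how the modalities are generated. For simple graphs, depth identifies the equivalent cryptographic primitive. For all graphs, it decides whether an advantage is impossible, requires key agreement, or follows from one-way functions. Wherever the characterization is exact, it also amplifies gaps: if some task on $G$ has an inverse-polynomial advantage, then another task on $G$ has a nearly maximal one.

**Future work.** For graphs that are not simple and have finite depth $r\ge3$, we have placed the necessary assumption between $r$-message KA and PKE without identifying it. It also remains to classify graphs when labels must be single bits. Finally, our reduction loses polynomial factors, and a tighter one would be informative about fixed polynomial speed-ups.

## A Proof of Lemma 4.4

We use the potential method of Hassani et al. (2014) and Guruswami and Xia (2015). Our source varies with $n$, so the constants must not depend on it.

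The map $(b_1,b_2)\mapsto(b_1\oplus b_2,b_2)$ is a bijection. The chain rule therefore gives $H(S^-)+H(S^+)=2H(S)$, and the first claim follows by induction.

For the second claim, define

$$\pi=\Pr[b=1\mid\omega],\qquad\zeta=2\sqrt{\pi(1-\pi)},\qquad\beta(S)=\mathbb E\zeta=2\sum_\omega\sqrt{\Pr[0,\omega]\Pr[1,\omega]}.$$

Write $\beta=\beta(S)$. Then $\mathrm{err}(S)=\mathbb E\min(\pi,1-\pi)\le\beta$. Also $H(S)\ge\mathbb E\zeta^2\ge\beta^2$, because $h(\pi)\ge4\pi(1-\pi)$.

Expanding the sum gives $\beta(S^+)=\beta^2$. For the other sign,

$$\beta(S^-)=\mathbb E\sqrt{\zeta_1^2+\zeta_2^2-\zeta_1^2\zeta_2^2},$$

where $\zeta_1,\zeta_2$ are independent copies of $\zeta$. The square root is convex in each variable separately on $[0,1]^2$. It is therefore at most its multilinear interpolation $\zeta_1+\zeta_2-\zeta_1\zeta_2$ between the corners. By Jensen's inequality in each variable, its mean is at least its value at $(\beta,\beta)$. Hence

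$$\beta(S^-)\le\beta(2-\beta),\qquad1-\beta(S^-)^2\le(1-\beta^2)^2.$$

Put $\psi(S)=\sqrt{\beta(1-\beta^2)}\le1$. These relations give

$$\frac{\psi(S^+)+\psi(S^-)}2\le\rho(\beta)\psi(S),\qquad\rho(\beta)=\frac{\sqrt{\beta(1+\beta^2)}+\sqrt{(2-\beta)(1-\beta^2)}}2.$$

The two radicands sum to $2-2\beta^2(1-\beta)$. By concavity of the square root, $\rho<1$ on $(0,1)$. Also $\rho(0)=\rho(1)=1/\sqrt2$. By compactness, $\rho\le\lambda$ on $[0,1]$ for some rational $\lambda<1$. Induction gives $\mathbb E_\sigma\psi(S^\sigma)\le\lambda^k$.

Finally, every source satisfies

$$\mathbf 1[\mathrm{err}(S)>\delta]\le\mathbf 1[\beta>\delta]\le\beta^2+\frac{\beta(1-\beta^2)}\delta\le H(S)+\frac{\psi(S)}\delta.$$

Apply this to $S^\sigma$ and average over $\sigma$. ∎

## B Proof of Lemma 4.5

We argue by $\ell_1$-regularized logistic regression. Gopalan et al. (2026) develop such duality arguments in general.

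For each circuit $D$ of size at most $s$, let $d_D(T)=D(T,1)-D(T,0)$. For a real coefficient vector $c$, let $w_c=\sum_D c_Dd_D$. Define

$$\mathcal L(w)=\mathbb E\big[\ln(1+e^{w(T)})-b\,w(T)\big].$$

This is the expected loss, in nats, of assigning probability $q=e^w/(1+e^w)$ to $b=1$.

Since $\mathcal L\ge0$, the function $\mathcal L(w_c)+\tau\|c\|_1$ has a minimizer $c$. Comparison with the zero vector gives $\|c\|_1\le1/\tau$. Write $w=w_c$, and let $b'$ equal 1 with probability $q(T)$ given $T$.

**Indistinguishability.** The derivative of $\mathcal L(w_c)$ in $c_D$ is

$$\mathbb E[(q-b)d_D]=\mathbb E D(T,b')-\mathbb E D(T,b).$$

By optimality, its absolute value is at most $\tau$.

**Entropy.** Optimality under rescaling of $c$ gives $\mathbb E[(b-q)w]=\tau\|c\|_1\ge0$. Therefore

$$(\ln2)\,H(b'\mid T)=\mathbb E[\ln(1+e^w)-qw]=\mathcal L(w)+\mathbb E[(b-q)w]\ge\mathcal L(w).$$

It remains to approximate $w$ by a small circuit. If $c=0$, take $\tilde w=0$. Otherwise, let $\tilde w$ be the average of $M=\lceil1/(\tau^2\eta)\rceil$ independent terms $\|c\|_1\,\mathrm{sign}(c_D)\,d_D$, with $D$ drawn with probability proportional to $|c_D|$.

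At each $T$, this estimate of $w$ is unbiased and has variance at most $\eta$. The second derivative of $\ln(1+e^w)$ is at most $1/4$. So some choice of $\tilde w$ has $\mathcal L(\tilde w)\le\mathcal L(w)+\eta/8$.

The function $\tilde w$ takes at most $2M+1$ values. For each value, hardwire a forecast of $O(\log(2/\eta))$ bits that gives each outcome at least $1-\eta/4$ times its logistic probability. This costs at most $\eta/3$ further nats. The resulting circuit has size polynomial in $s/(\tau\eta)$, so

$$\alpha\le H(b'\mid T)+\frac{\eta/8+\eta/3}{\ln2}\le H(b'\mid T)+\eta.\qquad∎$$

## C One-Way Functions from Separations

**Theorem C.1.** *A separation on any causal graph implies OWFs.*

*Proof.* Let $A$ witness a gap of $1/p$. Given $\Theta$, the training set is independent of the test example. Hence $\mathrm{Risk}(A)\ge H(Z\mid\mathbf y,\Theta)$.

Let $D_i$ consist of $i$ unimodal examples, and put

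$$\Delta_i=H(Z\mid\mathbf y,D_i)-H(Z\mid\mathbf y,\Theta)=I(\Theta;Z\mid\mathbf y,D_i).$$

This sequence is non-increasing. By the chain rule, $\sum_{i<m}\Delta_i\le I(\Theta;D_m)\le H(\Theta)\le\mathrm{poly}(n)$. So $\Delta_m\le1/(2p)$ for some polynomial $m$. Every polynomial-size unimodal learner then has risk at least $H(Z\mid\mathbf y,D_m)+1/(2p)$ for large $n$.

Choose $J$ and $b$ as in the proof of Theorem 4.1. Let $T$ consist of $D_m$, $\mathbf y$, $J$, and, when $J\le\ell$, the prefix $Z_{<J}$. With $\varepsilon=1/(4p\ell)$, every polynomial-size forecaster of $b$ from $T$ has expected loss at least $H(b\mid T)+\varepsilon$ for large $n$.

Suppose OWFs do not exist. We use the distributional inversion theorem of Impagliazzo and Luby (1989). For every samplable pair $(T,b)$ and polynomial $q$, it gives a polynomial-size randomized family $\mathrm{Inv}$ such that $(T,\mathrm{Inv}(T))$ is within statistical distance $1/q$ of $(T,b)$ for infinitely many $n$.

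Let $\pi=\Pr[b=1\mid T]$, and let $\hat\pi$ be the mean of $q^2$ independent runs of $\mathrm{Inv}(T)$. For those $n$, we have $\mathbb E|\hat\pi-\pi|\le2/q$.

For $\alpha\le1/2$, assigning probability $(1-\alpha)\pi+\alpha/2$ to $b=1$ has expected loss at most $H(b\mid T)+2\alpha$. The logarithm is $(3/\alpha)$-Lipschitz on $[\alpha/2,1]$. So using $\hat\pi$ in place of $\pi$ adds at most $6/(\alpha q)$.

Take $\alpha\in[\varepsilon/16,\varepsilon/8]$ and a polynomially bounded $q\ge24/(\alpha\varepsilon)$, both powers of two. The resulting forecaster has expected loss at most $H(b\mid T)+\varepsilon/2$ for infinitely many $n$. This is a contradiction. ∎

## D Proof of Theorem 1.3

**Theorem D.1 (Theorem 1.3, formal).** *Allow learners unbounded computation.*

1. *If $r(G)<\infty$, then on every task, each multimodal learner is matched in risk by a unimodal learner with the same number of examples.*
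2. *If $r(G)=\infty$, there is a task on which each unimodal learner with one example is beaten by $n-o(1)$ bits by some multimodal learner with one example.*

*Proof.* For item 1, consider the protocol of Lemma 4.2. The pairs of coin strings that produce a given transcript form a product set. So the two parties' coins are independent given the transcript.

The unimodal learner extracts the transcript from its data and samples Alice's coins from their conditional distribution. It then runs the multimodal learner on the training set and test input that Alice would obtain. The label $Z$ is a function of Bob's coins and the transcript. Hence the resampled data have the correct joint distribution with $Z$, and the risk is unchanged.

For item 2, use the construction for case (a) of Theorem 3.1 with two changes. Let the payload be $s_0$ itself, and let $f_K(\nu)=K_1\nu+K_2$ over $\mathbb F_{2^n}$, with $K_1,K_2$ uniform.

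When the training and test nonces differ, the test secret $s_k$ is uniform and independent of the unimodal training example. The posted strings $s_i\oplus s_{i+1}$ then leave $s_0$ uniform. So any unimodal learner has expected loss at least $n(1-2^{-n})$ on the payload.

A multimodal learner can copy that learner outside the payload. On the payload it recovers $s_0$ using $K$, and its loss there is $o(1)$. ∎
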